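# Sharp Rate Limits for Constrained Optimal Consensus of Double Integrators with Finite-Time Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast double-integrator agents can reach an optimal consensus when their input is an optimization term plus a finite-time stationary consensus protocol. Suppose that the protocol is static, that its velocity feedback is monotone or tolerates small relative measurement errors, that the optimization term has finite gain, and that the optimum is stable. We prove that, already for identical agents with quadratic costs, an error bound $O(e^{-\ell(t)})$ requires $\int_1^\infty \ell(t)^2t^{-2}dt<\infty$. Thus even the rate $e^{-c\sqrt t}$ is impossible. Conversely, every nondecreasing $\ell$ that passes this test is attained for strongly convex costs and distinct convex constraints satisfying Slater's condition. The law that attains it uses a sufficiently strong signum coupling of relative positions and keeps every agent feasible. The hypotheses on the protocol cannot be dropped. Periodic braking restores exponential convergence, and a continuous non-monotone braking law takes scalar unconstrained agents to the exact optimum in finite time with a plain gradient term.

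## 1. Introduction

In an optimal consensus problem, networked agents must meet at the minimizer of a sum of private convex functions, subject to private constraints. A common design splits each input into an optimization term and a consensus protocol. Rahili and Ren (2017) used it for single and double integrators, and Qiu, Liu and Xie (2016) for a common constraint set. Lin, Ren and Farrell (2017) and Sun and Ren (2020) obtained exact agreement through signum couplings, the latter with logarithmic barriers of exponentially decreasing weight.

Adibzadeh, Suratgar, Menhaj and Zamani (2017) carried the split design over to double integrators with inequality constraints. One reason they give for it is that it leaves room for fast nonlinear protocols. They add a Newton-type barrier term to the protocol

$$r_i=-\gamma_1\sum_{j\in\mathcal N_i}\operatorname{sig}(x_i-x_j)^q-\gamma_2\operatorname{sig}(v_i)^p,\qquad 0<q<1,\quad p=\frac{2q}{1+q},\tag{1}$$

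for which they cite Wang and Hong (2008). Acting alone, (1) brings all agents to rest at a common point in finite time. No rate is given for the combined law.

A separate line of research concerns one oscillator with strong friction. For $\ddot y+\operatorname{sig}(\dot y)^p+y=0$, Díaz and Liñán (2001) and Amann and Díaz (2003) found two curves of initial states whose orbits vanish in finite time. Díaz and Liñán also showed that many other orbits decay like $t^{-p/(1-p)}$. Vázquez (2003) treated monotone friction laws and characterized the fast orbits. The distinction between fast and slow orbits, and the balance of friction against restoring force on the slow ones, come from these works.

Attouch, Boţ and Csetnek (2020) studied nonlinear damping as a tool for optimization. As they recall, dry friction generically stops the motion in finite time, but only at an approximate minimizer. X. Shi (2026) obtained finite-time convergence of inertial dynamics through nonlinearly scaled feedback. For networks, the impossibility results of G. Shi, Proutiere and Johansson (2012) and Qu and Li (2016) stem from disagreement among the local costs. The obstruction studied here is present even when the costs coincide.

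As far as we know, the best rate over all finite-time protocols has not been identified, even for a single oscillator. We identify it for static protocols with monotone or robust braking, combined with any stabilizing optimization term of finite gain (Definition 3.6). For nondecreasing $\ell$, the error $O(e^{-\ell(t)})$ is attainable in this class if and only if

$$\int_1^\infty\frac{\ell(t)^2}{t^2}\,dt<\infty.\tag{2}$$

For example, $\exp(-\sqrt t/\ln^\kappa t)$ is attainable exactly when $\kappa>1/2$. The law of Adibzadeh et al. has solutions that decay no faster than $t^{-2q/(1-q)}$. Their design can therefore be improved beyond every power of $t$, but within this class it cannot reach $e^{-c\sqrt t}$. Single integrators are not subject to this limit.

We also construct a continuous friction law, neither monotone nor robust, under which *every* orbit of a scalar strongly convex problem reaches the exact minimizer in finite time. We know of no earlier example of this kind.

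Section 2 collects the background. The lower bounds are proved in Section 3, and the constructions are given in Section 4. Section 5 evaluates the bounds on an example, and Section 6 concludes.

## 2. Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $p$-norm. We set $\operatorname{sig}(s)^q=|s|^q\operatorname{sgn}(s)$ and $\operatorname{sig}(s)^0=\operatorname{sgn}(s)$. Scalar functions act on vectors componentwise. A bar denotes a stacked vector, so that $\bar x=(x_1,\dots,x_N)\in\mathbb R^m$ with $x_i\in\mathbb R^n$ and $m=Nn$. The stack of $N$ copies of $x$ is $\mathbf 1x$.

The positive constants $c$ and $C$ may change from line to line. Discontinuous equations are understood in Filippov's sense, and differential inequalities hold almost everywhere. Uniqueness of solutions is never used.

### 2.2 Graph Theory

For a connected undirected graph on $N\ge2$ nodes, let $\mathcal N_i$ be the set of neighbors of node $i$. Let $D$ be an incidence matrix, let $\lambda_2>0$ be the second smallest eigenvalue of $DD^\top$, and let $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. These matrices act blockwise on stacked vectors. For $0\le q<1$,

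$$\|D^\top\bar x\|_{1+q}\ge\|D^\top\bar x\|\ge\sqrt{\lambda_2}\,\|\Pi\bar x\|.\tag{3}$$

### 2.3 Convex Optimization

Let $P$ be convex on an open convex set. Along an absolutely continuous curve, $\frac{d}{dt}P(x)=\xi^\top\dot x$ for almost every $t$ and every subgradient $\xi\in\partial P(x)$.

If $P$ is $\mu$-strongly convex, then $\|\xi\|^2\ge2\mu(P(x)-P(x'))$ for every $x'$. If moreover $\hat x$ minimizes $P$ on a convex set, then $P(x)-P(\hat x)\ge\frac\mu2\|x-\hat x\|^2$ on that set. We also use the existence of KKT multipliers under Slater's condition (Boyd and Vandenberghe, 2004, Section 5.5.3).

### 2.4 Stability of Dynamical Systems

**Lemma 2.1** (Rosier, 1992, Theorem 2). *Let $\Delta_\kappa z=(\kappa^{w_1}z_1,\dots,\kappa^{w_k}z_k)$ with all $w_i>0$. Let $h$ be a continuous vector field with $h(\Delta_\kappa z)=\kappa^\tau\Delta_\kappa h(z)$ for all $\kappa>0$, and let the origin of $\dot z=h(z)$ be asymptotically stable. Then there is a continuous positive definite function $V$, smooth off the origin, such that $V(\Delta_\kappa z)=\kappa V(z)$ and $\nabla V^\top h<0$ off the origin.*

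Here $V$ is a suitable root of the function in the cited theorem.

**Lemma 2.2** (Hardy, Littlewood and Pólya, 1952, Theorem 327). *If $h$ is locally absolutely continuous on $I=[0,t^*)$, $t^*\le\infty$, and $h(0)=0$, then $\int_Ih^2t^{-2}dt\le4\int_I\dot h^2dt$.*

## 3. Lower Bounds for Double-integrator Agents

Consider $N$ agents

$$\dot x_i=v_i,\qquad\dot v_i=u_i=\varphi_i+r_i,\tag{4}$$

where $\varphi_i$ is the optimization term and $r_i$ is the protocol. They are to come to rest at the solution $x^*$ of

$$\min_x\ F(x)=\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,N.\tag{5}$$

We call $(\bar x,\bar v)=(\mathbf 1x^*,0)$ the *optimal state*.

*Assumption 1.* The functions $f_i$ are $\mu$-strongly convex, the functions $g_i$ are convex, and all are twice continuously differentiable.

*Assumption 2 (Slater's condition).* Some $x^\circ$ satisfies $g_i(x^\circ)<0$ for all $i$.

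*Assumption 3.* The graph is undirected and connected.

**Definition 3.1.** A *protocol* is a function $\bar r$ of $\Pi\bar x$, $\bar v$ and $t$ that does not depend on the costs or constraints. It is *static* if it does not depend on $t$. It is *finite-time* if every solution of (4) with $\bar\varphi=0$ satisfies $\Pi\bar x=0$ and $\bar v=0$ after a finite time.

To allow optimization terms with fading memory, we write

$$[h]_\rho(t)=\sup_{0\le s\le t}e^{-\rho(t-s)}h(s).$$

Both lower bounds rest on the next lemma. In it, $y$ is a position error and $V$ is a bound on the speed.

**Lemma 3.2.** *Let $K\ge1$ and $0<\rho\le1$. Let $\psi$ be positive and nondecreasing on $(0,s_0]$, with*

$$T:=\int_0^{s_0}\frac{ds}{\psi(s)}\le\frac{\rho}{8K}.\tag{6}$$

*Let $\nu(\Phi)$ be the length of $\{s\in(0,s_0]:\psi(s)\le\Phi\}$. On $I=[0,t^*)$, let $y$ be continuously differentiable, and let $V:I\to[0,s_0]$ be continuous and locally absolutely continuous where it is positive. Suppose that $\|\dot y\|\le V$ and that*

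$$\dot V\le-\psi(V)+K\big[\|y\|+V\big]_\rho\qquad\text{where }V>0.\tag{7}$$

*(a) Suppose that $y(0)\ne0$ and $V(0)\le\nu(4K\|y(0)\|)$. Then $y$ never vanishes and $\|\dot y\|\le\nu(8K\|y\|)\le\|y\|$. Moreover, $\ell_y(t)=\ln\big(\|y(0)\|/\min_{s\le t}\|y(s)\|\big)$ satisfies*

$$\ell_y(t)^2\le8KTt,\qquad\int_I\frac{\ell_y(t)^2}{t^2}\,dt\le32KT.\tag{8}$$

*(b) Suppose that $t^*=\infty$ and that (7) holds with $\|y\|+V$ in place of $[\|y\|+V]_\rho$. Then either $y=0$ and $V=0$ for $t\ge2T$, or (a) applies after a shift of the time origin.*

*Proof.* The definition of $\nu$ and Tonelli's theorem give

$$\nu(\Phi)\le T\Phi,\qquad\int_0^\infty\frac{\nu(\Phi)}{\Phi^2}d\Phi=\int_0^{s_0}\!\!\int_{\psi(s)}^\infty\frac{d\Phi}{\Phi^2}\,ds=T.\tag{9}$$

Since $\psi$ is nondecreasing, $V>\nu(\Phi)$ implies $\psi(V)>\Phi$.

(a) For $\sigma>0$, define the smoothed speed limit $\Lambda(\sigma)=\sigma^{-1}\int_\sigma^{2\sigma}\nu(4Ks)\,ds$. It is locally Lipschitz, and by (9),

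$$\nu(4K\sigma)\le\Lambda(\sigma)\le\min\{\nu(8K\sigma),\,6KT\sigma\},\qquad0\le\Lambda'(\sigma)\le\frac{2\nu(8K\sigma)}{\sigma}\le2.$$

Initially $V\le\rho\|y\|/2$. Let $[0,t_1)$ be the largest subinterval of $I$ on which $V<\rho\|y\|$. There $e^{\rho t}\|y\|$ is nondecreasing, so $[\|y\|+V]_\rho\le2\|y\|$. Wherever $V>\Lambda(\|y\|)$ on this interval,

$$\dot V\le-4K\|y\|+2K\|y\|\le-2V\le\frac d{dt}\Lambda(\|y\|).$$

Thus $V-\Lambda(\|y\|)$ starts nonpositive and cannot become positive. It follows that $V\le\frac34\rho\|y\|$ and $\|y\|\ge e^{-\rho t}\|y(0)\|$ on $[0,t_1)$. By continuity $t_1=t^*$, and the speed bound is proved.

The running minimum $a(t)=\min_{s\le t}\|y(s)\|$ is Lipschitz and nonincreasing. It is locally constant where $a<\|y\|$, so $|\dot a|\le\nu(8Ka)$. Therefore

$$\int_I\dot\ell_y^{\,2}dt=\int_I\frac{\dot a^2}{a^2}dt\le\int_I\frac{\nu(8Ka)}{a^2}|\dot a|\,dt\le\int_0^\infty\frac{\nu(8K\sigma)}{\sigma^2}d\sigma=8KT.$$

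The Cauchy–Schwarz inequality and Lemma 2.2 now give (8).

(b) Suppose that the initial condition in (a) holds at no time. Then $V>0$ implies $V>\nu(4K\|y\|)$, and hence $K\|y\|<\psi(V)/4$. Also $V/\psi(V)\le T$, so $KV\le\psi(V)/8$. Thus $\dot V\le-\psi(V)/2$ where $V>0$, and $V=0$ for $t\ge2T$. At such times $y=0$, since otherwise (a) would apply. ∎

### 3.1 Case I: General Protocols and Agents in Agreement

Let $n=1$. The agents are *in agreement* when they have a common position and a common velocity.

*Assumption 4.* There is a continuous *braking function* $b$ with the following property. At every state of agreement with velocity $w$, all Filippov values of $\bar r$ have mean $-b(w)$, and $-\mathbf 1b(w)$ is one of them.

This holds whenever $r_i$ consists of $-b(v_i)$ and odd, locally bounded couplings that act equally and oppositely on the two ends of each edge. If the protocol is finite-time, all solutions of $\dot w=-b(w)$ vanish in finite time. In particular, $wb(w)>0$ for $w\ne0$.

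**Definition 3.3.** The braking function is *robust* if, for some $\eta\in(0,1)$, every solution of $\dot w=-b((1+\delta(t))w)$ with $|\delta(t)|\le\eta$ vanishes in finite time.

**Lemma 3.4.** *Let a finite-time protocol satisfy Assumption 4, with $b$ nondecreasing or robust. Then $\psi(s)=\min\{|b(w)|:s\le|w|\le1\}$ satisfies $\int_0^1ds/\psi(s)<\infty$.*

*Proof.* It suffices to treat each sign of $w$ separately, so we take the minimum over $w>0$ only. If $b$ is nondecreasing, the integral is the stopping time from $w=1$.

If $b$ is robust, put $\sigma_j=(1+\eta)^{-j}$ and let $w_j$ minimize $b$ on $[\sigma_{j+1},\sigma_j]$. On that interval $|w_j/w-1|\le\eta$, so Definition 3.3 allows the motion $\dot w=-b(w_j)$ there. This motion stops in finite time, which gives $\sum_j\sigma_j/b(w_j)<\infty$. Now integrate the bound $1/\psi(s)\le\sum_{j:\sigma_j\ge s}1/b(w_j)$. ∎

Consequently (6) holds for all small $s_0$. If $b$ is odd and nondecreasing, $T$ is exactly the time the protocol needs to stop the group from speed $s_0$.

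**Theorem 3.5.** *Let the protocol be as in Lemma 3.4, let $K\ge1$ and $0<\rho\le1$, and choose $s_0\le1$ satisfying (6). Consider a solution of (4) in agreement that starts at rest, with error $y=x_i-x^*$ and $y(0)\ne0$. Suppose that, for all $t\ge0$,*

$$|\dot y|\le s_0,\qquad\Big|\frac1N\sum_i\varphi_i\Big|\le K\big[|y|+|\dot y|\big]_\rho.\tag{10}$$

*Then $|y(t)|\ge|y(0)|e^{-\sqrt{8KTt}}$. If $|y(t)|=O(e^{-\ell(t)})$ for a nondecreasing $\ell\ge0$, then (2) holds.*

*Proof.* Averaging (4) gives $\ddot y=-b(\dot y)+\frac1N\sum_i\varphi_i$. Hence Lemma 3.2(a) applies with $V=|\dot y|$. The first claim follows from (8). So does the second, because its hypothesis gives $\ell\le\ell_y+C$. ∎

In particular, the time $t_\varepsilon$ needed to shrink the error by a factor $\varepsilon$ obeys

$$T\,t_\varepsilon\ge\frac{\ln^2(1/\varepsilon)}{8K}.\tag{11}$$

Only the mean of the optimization terms enters (10), so the local costs may differ.

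To turn the theorem into a statement about laws, we use the *test problem*

$$f_i(x)=x^2/2,\qquad g_i(x)=x^2-1,\qquad x^*=0.\tag{12}$$

**Definition 3.6.** A law (4) for scalar agents is *admissible* if the following hold.

a. Its protocol is static and finite-time, and satisfies Assumption 4 with $b$ nondecreasing or robust.

b. On (12), agents in agreement have a common continuous optimization term $\varphi(t,y,\dot y)$. It has *finite gain*, meaning that $|\varphi|\le K(|y|+|\dot y|)$ near the origin, uniformly in $t$.

c. On (12), the optimal state is Lyapunov stable.

Under an admissible law, each solution of $\ddot y=-b(\dot y)+\varphi(t,y,\dot y)$ gives a solution of the network. If it starts at rest close enough to the origin, stability ensures (10). Thus Theorem 3.5 applies to it.

*Remark 1.* For plain gradient designs, finite gain is forced. Let $N\ge3$ and $\varphi_i=-\phi(f_i'(x_i))$ with $\phi$ continuous, and let the protocol be as in Definition 3.6a. Suppose that the optimal state is an equilibrium for all unconstrained quadratic problems with small $d_i=f_i'(x^*)$. Then $\sum_i\phi(d_i)=0$ whenever the $d_i$ are small and sum to zero. Hence $\phi$ is additive, and therefore linear, near zero.

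### 3.2 Case II: Homogeneous Protocols and Arbitrary Initial States

For homogeneous protocols we can treat all convergent solutions, in any dimension. The agents need not use identical rules. Put $y=\frac1N\sum_ix_i-x^*$.

**Theorem 3.7.** *Let $0<p<1$, and let $\bar r$ be a continuous static protocol with $\bar r(\kappa^{2-p}\Pi\bar x,\kappa\bar v)=\kappa^p\bar r(\Pi\bar x,\bar v)$ for $\kappa>0$. Suppose that $(\Pi\bar x,\bar v)=0$ is asymptotically stable when $\bar\varphi=0$. Consider a solution of (4) that converges to the optimal state and satisfies*

$$\|\bar\varphi\|\le K\big(\|\bar x-\mathbf 1x^*\|+\|\bar v\|\big)\qquad\text{for }t\ge t_1.\tag{13}$$

*Then either it is at the optimal state after a finite time, or $\|y(t)\|\ge ct^{-p/(1-p)}$ for all large $t$.*

*Moreover, there is $\delta>0$, depending only on the protocol and $K$, with the following property. The second alternative holds if the solution stays within $\delta$ of the optimal state for $t\ge t_1$ and satisfies $\|\bar v\|+\|\Pi\bar x\|^{1/(2-p)}<\delta\|y\|^{1/p}$ at $t_1$.*

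*Proof.* Apply Lemma 2.1 to the unforced dynamics of $(\Pi\bar x,\bar v)$, with weights $2-p$ and $1$ and with $\tau=p-1$. By homogeneity and compactness of $\{V=1\}$, we may scale $V$ so that

$$\|\bar v\|+\|\Pi\bar x\|^{1/(2-p)}\le V\le C\big(\|\bar v\|+\|\Pi\bar x\|^{1/(2-p)}\big).$$

For the same reasons, the unforced derivative of $V$ is at most $-c_0V^p$ for some $c_0>0$. The gradient $\nabla_{\bar v}V$ has degree zero and is therefore bounded.

When $V\le1$, we have $\|\bar x-\mathbf 1x^*\|+\|\bar v\|\le\sqrt N\|y\|+V$. Hence, for some $K'\ge1$,

$$\dot V\le-c_0V^p+K'(\|y\|+V),\qquad\|\dot y\|\le V.$$

Use Lemma 3.2(b) with $\psi(s)=c_0s^p$, $\rho=1$ and small $s_0$, starting from a time after which (13) holds and $V\le s_0$. Here $\nu(\Phi)=\min\{s_0,(\Phi/c_0)^{1/p}\}$. Unless the solution terminates, eventually $y\ne0$ and $\|\dot y\|\le C\|y\|^{1/p}$. Then $\|y\|^{1-1/p}$ grows at most linearly, which is the stated bound. For small $\delta$, the last condition of the theorem implies the hypotheses of Lemma 3.2(a) at $t_1$. ∎

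On (12), the law of Adibzadeh et al. (2017, Section 4) consists of (1) and

$$\varphi_i=-\frac d{dt}k(x_i,t)-L_{xx}L_x,\qquad k=\frac{L_x+L_{xt}}{L_{xx}},\qquad L=\frac{x^2}2-\frac{\alpha\ln(1-x^2)}{t+1},\tag{14}$$

where $\alpha>1$.

**Corollary 3.8.** *Under (1) and (14), every solution that converges to the optimal state either arrives in finite time or eventually has error at least $ct^{-2q/(1-q)}$. This lower bound holds for every solution in agreement that starts at rest from a sufficiently small $y(0)\ne0$.*

*Proof.* The protocol (1) has the required homogeneity. It is asymptotically stable by Lemma 4.3 below, which does not depend on this section.

Put $\theta=1/(t+1)$. The functions $k$ and $L_{xx}L_x$ are smooth in $(x,\theta)\in[-\frac12,\frac12]\times[0,1]$ and odd in $x$. Since $\partial_t=-\theta^2\partial_\theta$, condition (13) holds near the origin. Theorem 3.7 gives the first claim.

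With $H=1+2\alpha/(t+1)$, a direct computation gives $\partial_x\varphi(t,0,0)=-(\ln H)''-H^2\le-1$. So $y\varphi(t,y,0)<0$ for small $y\ne0$, uniformly in $t$. While the solution stays near the origin, Lemma 3.2(a) gives $y\ne0$ and $|\dot y|\le C|y|^{1/p}$. The sign of $\varphi$ then prevents $|y|$ from increasing. The solution therefore never leaves that neighborhood, and the bound follows. ∎

*Remark 2.* The analysis of Adibzadeh et al. treats $\sum_ir_i$ as zero after a finite time. In agreement this sum equals $-N\gamma_2\operatorname{sig}(\dot y)^p$, and it is the term that causes the slow decay. None of our results uses their convergence proofs.

## 4. Attainable Rates for Double-integrator Agents

We return to problem (5) in any dimension, under Assumptions 1–3. For $0\le q<1$ and $\gamma>0$, consider the law

$$\varphi_i=-\nabla L_i(x_i,t),\qquad r_i=-\gamma\sum_{j\in\mathcal N_i}\operatorname{sig}(x_i-x_j)^q-b(v_i),\tag{15}$$

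where

$$L_i(x,t)=f_i(x)+e^{-t}B(g_i(x)),\qquad B(g)=\ln(1-1/g).$$

On $g<0$, the barrier $B$ is positive, increasing and convex. It satisfies $B(g)\le1/|g|$ and blows up at zero. Each agent uses its own state and the relative positions of its neighbors. No estimator is needed, and the Hessians and constraints may differ among agents. We keep the notation $p=2q/(1+q)$.

Define

$$U(\bar x)=\frac\gamma{1+q}\|D^\top\bar x\|_{1+q}^{1+q},\qquad P(\bar x,t)=\sum_iL_i(x_i,t)+U(\bar x),\qquad P_\infty(\bar x)=\sum_if_i(x_i)+U(\bar x).$$

The closed loop satisfies $\dot{\bar v}\in-\partial P(\bar x,t)-b(\bar v)$. Let $\hat x$ minimize $P_\infty$ subject to $g_i(x_i)\le0$ for all $i$. Let $\zeta_i\ge0$ be KKT multipliers of (5), and put $d_i=\nabla f_i(x^*)+\zeta_i\nabla g_i(x^*)$. The first lemma is the usual exact penalty argument.

**Lemma 4.1.** *We have $\hat x=\mathbf 1x^*$ if $\bar d=0$, or if $q=0$ and $\gamma\sqrt{\lambda_2}\ge\|\bar d\|$. For $q>0$, we have $\hat x\to\mathbf 1x^*$ as $\gamma\to\infty$.*

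*Proof.* If $g_i(x_i)\le0$, strong convexity of $f_i+\zeta_ig_i$ and complementary slackness give $f_i(x_i)\ge f_i(x^*)+d_i^\top(x_i-x^*)+\frac\mu2\|x_i-x^*\|^2$. Summing, and using $\sum_id_i=0$ and (3), we get

$$P_\infty(\bar x)-F(x^*)\ge\frac\mu2\|\bar x-\mathbf 1x^*\|^2-\|\bar d\|\|\Pi\bar x\|+\frac\gamma{1+q}\big(\sqrt{\lambda_2}\|\Pi\bar x\|\big)^{1+q}.$$

At $\hat x$ the left side is nonpositive. The sum of the last two terms is nonnegative in the first two cases. In the third, its infimum tends to zero as $\gamma\to\infty$. ∎

The next lemma bounds the time an energy can spend on one dyadic level. The cross term in it is a classical device; see Haraux and Zuazua (1988).

**Lemma 4.2.** *Let $b_-\le b_+$ be increasing homeomorphisms of $[0,\infty)$. Let the components of $\beta(t)\in\mathbb R^m$ satisfy $\beta_k\bar v_k\ge0$ and $b_-(|\bar v_k|)\le|\beta_k|\le b_+(|\bar v_k|)$. Suppose that, on an interval $I$, the locally absolutely continuous functions $E$, $z$, $\bar v$ satisfy $\varepsilon^2/4\le E\le\varepsilon^2$, $\|\bar v\|^2\le2E$, $\|z\|\le R$, and*

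$$\dot E\le-\bar v^\top\beta,\qquad\frac d{dt}z^\top\bar v\le\frac32\|\bar v\|^2-E+\frac{\varepsilon^2}{16}-z^\top\beta.\tag{16}$$

*Then the length of $I$ is at most $16(3R/\varepsilon+A_1+A_2)$, where*

$$A_1=\frac{3\varepsilon}{b_-\big(\varepsilon/(5\sqrt m)\big)},\qquad A_2=\frac R{b_+^{-1}\big(\varepsilon^2/(16mR)\big)}.$$

*Proof.* Split the components according to whether $|\bar v_k|\le\varepsilon/(5\sqrt m)$. Since $|\bar v_k|\le\sqrt2\varepsilon$, this gives

$$\tfrac32\|\bar v\|^2\le\varepsilon^2/16+A_1\bar v^\top\beta.$$

Splitting according to whether $|\beta_k|\le\varepsilon^2/(16mR)$ gives

$$|z^\top\beta|\le\varepsilon^2/16+A_2\bar v^\top\beta.$$

Hence $\frac d{dt}z^\top\bar v\le-\varepsilon^2/16+(A_1+A_2)\bar v^\top\beta$. Integrate, using $\int_I\bar v^\top\beta\,dt\le\varepsilon^2$ and $|z^\top\bar v|\le\sqrt2R\varepsilon$. ∎

### 4.1 Case I: Static Monotone Braking

In this subsection, $b$ is an odd increasing homeomorphism of $\mathbb R$. We first extend the finite-time property of (1) beyond homogeneous braking.

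**Lemma 4.3.** *Suppose that $\int_0^1ds/b(s)<\infty$ and $b(s)=O(s^p)$ as $s\downarrow0$. Then the protocol in (15) is finite-time, and $(\Pi\bar x,\bar v)=0$ is stable under it. The settling time tends to zero with the initial value of $E=\frac12\|\bar v\|^2+U(\bar x)$.*

*Proof.* With $\bar\varphi=0$ we have $\dot E=-\bar v^\top b(\bar v)$, which gives stability. Take $z=\Pi\bar x$ and $\beta=b(\bar v)$. Convexity gives $z^\top\xi\ge U(\bar x)$ for $\xi\in\partial U(\bar x)$, so (16) holds. By (3), we may take $R=C\varepsilon^{2-p}$.

By Lemma 4.2, every dyadic level is crossed in finite time. For $\varepsilon\le1$, the growth condition on $b$ gives $b^{-1}(\varepsilon^2/(16mR))\ge c\varepsilon$. The crossing time is then at most

$$C\Big(\varepsilon^{1-p}+\frac\varepsilon{b(c\varepsilon)}\Big)\le C\Big(\varepsilon^{1-p}+\int_{c\varepsilon/2}^{c\varepsilon}\frac{ds}{b(s)}\Big).$$

These bounds are summable over $\varepsilon=2^{-j}$, and the tails of the sum tend to zero. ∎

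**Lemma 4.4.** *Suppose that $\liminf_{s\downarrow0}b(s)/s>0$, and put $J(\varepsilon)=\int_\varepsilon^1d\Phi/b^{-1}(\Phi)$. Under (15), every solution with $g_i(x_i(0))<0$ for all $i$ exists for all time and keeps $g_i(x_i(t))<0$. There is a constant $C$, depending on the problem, the law and the initial state, such that for $0<\varepsilon\le\frac12$,*

$$\|\bar x(t)-\hat x\|+\|\bar v(t)\|\le C\varepsilon\qquad\text{whenever }t\ge CJ(\varepsilon).$$

*Proof.* Let $E=\frac12\|\bar v\|^2+P(\bar x,t)-P_\infty(\hat x)$. Since $B>0$, we have $\dot E\le-\bar v^\top b(\bar v)$. Moreover,

$$E\ge\frac12\|\bar v\|^2+\frac\mu2\|\bar x-\hat x\|^2+e^{-t}\sum_iB(g_i(x_i)).$$

On bounded time intervals, the state thus stays in a compact subset of the strictly feasible region. This proves existence and feasibility.

Fix $\varepsilon_0\ge1$ with $E(0)\le\varepsilon_0^2$. For $\varepsilon\le\varepsilon_0$, put $\tilde x=(1-\theta)\hat x+\theta\mathbf 1x^\circ$ with $\theta=c_1\varepsilon^2\le1$. Convexity gives $g_i(\tilde x_i)\le\theta g_i(x^\circ)$ and

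$$P(\tilde x,t)-P_\infty(\hat x)\le C\theta+Ce^{-t}/\theta.\tag{17}$$

Choose $c_1$ small, independently of $\varepsilon$. Then the right side of (17) is at most $\varepsilon^2/16$ for $t\ge4\ln(1/\varepsilon)+C$. Also, whenever $E\le\varepsilon^2$, the vector $z=\bar x-\tilde x$ has norm at most

$$R=\big(1+\sqrt{2/\mu}\big)\varepsilon.\tag{18}$$

Since $z^\top\xi\ge P(\bar x,t)-P(\tilde x,t)$ for $\xi\in\partial P(\bar x,t)$, the inequalities (16) hold from that time on.

On bounded ranges, $b(s)\ge cs$ and $b^{-1}(\Phi)\le C\Phi$. So Lemma 4.2 bounds the further time spent on the level $\varepsilon$ by

$$\frac{C\varepsilon}{b^{-1}(c\varepsilon)}\le C\int_{c\varepsilon/2}^{c\varepsilon}\frac{d\Phi}{b^{-1}(\Phi)}.$$

Summing over dyadic levels shows that $E\le C\varepsilon^2$ after time $C(1+\ln(1/\varepsilon)+J(\varepsilon))$. Finally, $J(\varepsilon)\ge c\ln(1/\varepsilon)$. ∎

We can now state the main result.

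**Theorem 4.5.** *Let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent.*

*(i) Condition (2) holds.*

*(ii) Under some admissible law, all solutions for the test problem (12) that start near the optimal state have error $O(e^{-\ell(t)})$.*

*(iii) There is an odd increasing homeomorphism $b$ such that, for all $q\in[0,1)$ and $\gamma>0$, the protocol in (15) is finite-time and the following holds on every problem satisfying Assumptions 1–3. Each solution under (15) with $g_i(x_i(0))<0$ for all $i$ remains strictly feasible and satisfies*

$$\|\bar x(t)-\hat x\|+\|\bar v(t)\|=O(e^{-\ell(t)}).$$

By Lemma 4.1, the limit in (iii) is the exact optimal consensus when $q=0$ and $\gamma\sqrt{\lambda_2}\ge\|\bar d\|$.

*Proof.* Theorem 3.5 shows that (ii) implies (i).

Assume (iii), and apply (15) to (12). There $\bar d=0$, so $\hat x=0$. The optimization term is bounded by $K|x_i|$ for $|x_i|\le\frac12$. Since $B(x^2-1)\ge\ln2$, the function $\frac12\|\bar v\|^2+P(\bar x,t)-Ne^{-t}\ln2$ is nonincreasing. It vanishes at the optimal state and dominates $\frac12(\|\bar x\|^2+\|\bar v\|^2)$, so that state is stable. The law is therefore admissible, and (ii) follows.

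Assume (i), and put $a_j=\ell(2^{j+1})+j+1$ for $j\ge0$. Since $\ell$ is nondecreasing, (2) gives $\sum_ja_j^22^{-j}<\infty$. Choose positive numbers $\omega_j\to\infty$ with $\sum_j\omega_ja_j^22^{-j}<\infty$. Define the odd function $b$ through its inverse, a mixture of power laws:

$$b^{-1}(\Phi)=\sum_{j\ge0}\omega_ja_j2^{-j}\,\Phi^{1+1/a_j},\qquad\Phi\ge0.\tag{19}$$

This is an increasing homeomorphism of $[0,\infty)$ with $b^{-1}(\Phi)\le C\Phi$ on $[0,1]$. As $a_j\to\infty$, we have $b(s)=O(s^p)$ for every $p<1$. Termwise integration gives

$$\int_0^{b^{-1}(1)}\frac{ds}{b(s)}=\int_0^1\frac{(b^{-1})'(\Phi)}\Phi\,d\Phi=\sum_j\omega_ja_j(a_j+1)2^{-j}<\infty.$$

Thus Lemmas 4.3 and 4.4 both apply. Keeping only the $j$-th term of (19), we obtain

$$J(e^{-a_j})\le\frac{2^j}{\omega_ja_j}\int_{e^{-a_j}}^1\Phi^{-1-1/a_j}d\Phi=\frac{(e-1)2^j}{\omega_j}=o(2^j).$$

For large $j$ and $t\in[2^j,2^{j+1}]$, Lemma 4.4 therefore bounds the error by $Ce^{-a_j}\le Ce^{-\ell(t)}$. This proves (iii). ∎

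*Remark 3.* For the protocol (1), $J(\varepsilon)=O(\varepsilon^{-(1-p)/p})$. Lemma 4.4 then gives the error $O(t^{-p/(1-p)})$, so the exponent in Theorem 3.7 is sharp.

*Remark 4.* Single integrators do not face the limit (2). Let $\dot x_i=\varphi_i+r_i$, using (15) without the braking term. The protocol alone gives $\frac d{dt}\|\Pi\bar x\|^2\le-c\|\Pi\bar x\|^{1+q}$, and hence finite-time consensus. With the optimization term, put $E=P(\bar x,t)-P_\infty(\hat x)$. Section 2.3 and (17) with $\theta=e^{-t/2}$ give $\dot E\le-\|\dot{\bar x}\|^2\le-2\mu E+Ce^{-t/2}$. So $\bar x\to\hat x$ exponentially.

### 4.2 Case II: Periodic or Non-monotone Braking

We now show that the protocol can escape the lower bound if it is not static, or if its braking is neither monotone nor robust.

**Theorem 4.6.** *In (15), replace $b(v_i)$ by $v_i$ and by $v_i+\operatorname{sig}(v_i)^{(1+p)/2}$ on alternate time intervals of length $T_0$. The resulting protocol is finite-time. If $T_0$ exceeds a constant depending only on $\mu$ and $m$, then every solution with strictly feasible initial positions stays strictly feasible and converges exponentially to $(\hat x,0)$.*

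*Proof.* For the protocol alone, repeat the proof of Lemma 4.3 with $b_-(s)=s$ and $b_+(s)=s+s^{(1+p)/2}$. Each dyadic level is crossed in finite time, so the energy tends to zero. Once it is small enough, Lemma 4.3 shows that it vanishes within one interval of nonlinear braking.

With the optimization term, the energy of Lemma 4.4 is still nonincreasing, which gives feasibility. Consider an interval of linear braking after time $4\ln(1/\varepsilon)+C$. Lemma 4.2 and (18) bound the time spent on any dyadic level between $\varepsilon$ and $\varepsilon_0$ by a constant depending only on $\mu$ and $m$. If $T_0$ exceeds this constant, each such interval crosses a level. Hence $E\le\varepsilon^2$ after time $O(\ln(1/\varepsilon))$. ∎

The second construction is static. It uses the continuous odd function

$$b(s)=\operatorname{sig}(s)^{5/4}+\operatorname{sgn}(s)\,\big|s\sin(\pi\log_2|s|)\big|^{1/2},\qquad b(0)=0.\tag{20}$$

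This braking is strong except in narrow dips at the speeds $2^{-k}$. A coasting agent falls through all the dips in finite time. An agent pulled by a gradient is held in a dip, and keeps that speed until it is much closer to the optimum. We combine (20) with a network version of the twisting controller of Levant (1993):

$$r_i=-\gamma\sum_{j\in\mathcal N_i}\big(3\operatorname{sgn}(x_i-x_j)+\operatorname{sgn}(v_i-v_j)\big)-b(v_i).\tag{21}$$

**Theorem 4.7.** *Let $n=1$, let there be no constraints, and let Assumptions 1 and 3 hold. The protocol (20)–(21) is finite-time. If $\varphi_i=-f_i'(x_i)$ and $\gamma\sqrt{\lambda_2}>\|\bar d\|$, where $d_i=f_i'(x^*)$, then the optimal state is stable and every solution reaches it in finite time.*

The proof is in the Appendix. In particular, every solution of $\ddot y+b(\dot y)+y=0$ with $b$ as in (20) vanishes in finite time.

*Remark 5.* Even so, no finite-time protocol satisfying Assumption 4 gives exponential *stability* with an optimization term as in Definition 3.6b. Suppose that $|y|+|\dot y|\le Me^{-ct}|y(0)|$ for all solutions in agreement that start at rest near the origin. Finite-time stopping gives speeds $s_j\downarrow0$ with $|b(-s_j)|/s_j\to\infty$. Start from $y(0)=|b(-s_j)|/(2KM)$. Then $\ddot y>0$ whenever $\dot y=-s_j$, so $\dot y>-s_j$ at all times. Halving the error takes at least $y(0)/(2s_j)\to\infty$, which is a contradiction.

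## 5. Numerical Example

Take $f_i=x^2/2$, no constraints, and $\varphi_i=-x_i$. Let the agents move in agreement, starting at rest from $y(0)=\frac12$. Their energy does not increase, so their speed is at most $\frac12$, and we may take $K=\rho=s_0=1$. The table concerns the time needed to reach $|y|\le10^{-6}$. Its entries are proved bounds rather than simulation results.

| Braking function | Stopping time from unit speed | Time to reach $10^{-6}$ |
|---|---|---|
| $b(s)=2s$ | infinite | at most $16$ |
| any odd nondecreasing $b$ | at most $1/8$ | at least $172$ |
| (1) with $q=1/3$, $\gamma_2=16$ | $1/8$ | at least $3.9\times10^6$ |

The first row follows from $y=\frac12(1+t)e^{-t}$, and the second from (11). In the third, Lemma 3.2(a) gives $|\dot y|\le y^2/4$, so $|y|\ge1/(2+t/4)$.

## 6. Conclusion

A protocol that stops double integrators in finite time also resists the slow final motion that optimization requires. For static protocols with monotone or robust braking, and stabilizing optimization terms of finite gain, the attainable rates are exactly those that satisfy (2). They are reached with distinct costs and constraints, using relative positions only and keeping every agent feasible.

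Periodic braking and non-monotone braking both escape this limit. Our non-monotone construction covers scalar unconstrained problems only. We do not know whether velocity feedback alone can give exact finite-time convergence for general strongly convex costs in higher dimensions.

## 7. Appendix

Here we prove Theorem 4.7. The first two steps treat the closed loop and the protocol alone together.

*Step 1: convergence.* For the closed loop, put $z=\bar x-\mathbf 1x^*$ and

$$Q=\sum_if_i(x_i)-F(x^*)+3\gamma\|D^\top\bar x\|_1.$$

As in Lemma 4.1, $Q\ge\frac\mu2\|z\|^2+2\gamma\|D^\top\bar x\|_1$. For the protocol alone, put $z=\Pi\bar x$ and $Q=3\gamma\|D^\top\bar x\|_1$.

In both cases, $E=\frac12\|\bar v\|^2+Q$ satisfies $\dot E\le-\sum_i|v_i|^{9/4}$. This gives stability, and it bounds $z$, $\bar v$ and $\dot{\bar v}$. Barbalat's lemma yields $\bar v\to0$, so $Q$ converges to $\lim E$. Since $Q$ is convex and vanishes at $\bar x-z$,

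$$\frac d{dt}z^\top\bar v\le\|\bar v\|^2-Q+\gamma\|D^\top\bar x\|_1+\|z\|\|b(\bar v)\|\le-\frac Q2+o(1).$$

As $z^\top\bar v$ is bounded, $\lim E=0$.

*Step 2: agreement in finite time.* By Step 1, there is $\delta>0$ such that eventually $\|\bar\varphi-b(\bar v)\|\le(\gamma-\delta)\sqrt{\lambda_2}$. Put $G=\frac12\|\Pi\bar v\|^2+3\gamma\|D^\top\bar x\|_1$. From then on, (3) gives

$$\dot G\le-\delta\sqrt{\lambda_2}\|\Pi\bar v\|,\qquad\frac d{dt}\bar x^\top\Pi\bar v\le\|\Pi\bar v\|^2-\gamma\|D^\top\bar x\|_1=\frac76\|\Pi\bar v\|^2-\frac G3.$$

Also $|\bar x^\top\Pi\bar v|\le CG^{3/2}$ and $\|\Pi\bar v\|\le\sqrt{2G}$. For small $\eta>0$, the function $W=G^{3/2}+\eta\,\bar x^\top\Pi\bar v$ therefore lies between $\frac12G^{3/2}$ and $2G^{3/2}$. It satisfies $\dot W\le-\eta G/3\le-cW^{2/3}$. Hence the agents are in agreement after a finite time.

*Step 3: the protocol alone.* Put $s_k=2^{-k}$ and $\chi(s)=|s\sin(\pi\log_2s)|^{1/2}$. The singularities of $1/\chi$ at the points $s_k$ are integrable, and scaling gives

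$$\int_{s_{k+1}}^{s_k}\frac{ds}{\chi(s)}=C_0s_k^{1/2}.\tag{22}$$

Since $b\ge\chi$ and $b>0$ on $(0,\infty)$, every solution of $\dot w=-b(w)$ stops in finite time. The protocol is thus finite-time.

*Step 4: the closed loop reaches the optimum.* In agreement, put $y=x_i-x^*$, $w=-\dot y$ and $h(y)=F'(x^*+y)/N$. Then

$$\dot w=h(y)-b(w).$$

Define $y_k>0$ by $h(y_k)=b(s_k)=s_k^{5/4}$. Since $\mu\le h'\le C$ near zero, for large $k$ we have

$$y_k\le s_k^{5/4}/\mu,\qquad y_k-y_{k+1}\ge cs_k^{5/4}.\tag{23}$$

When $w=s_k$, the derivative $\dot w$ has the sign of $y-y_k$.

Suppose that $y>0$ and $w>0$ at some time. Then $w$ stays positive while $y>0$, because $\dot w=h(y)>0$ at $w=0$. For every large $k$, we have $w>s_k$ initially, and so $w\ge s_k$ until $y=y_k$. The passage from $y_{k-1}$ to $y_k$ takes at most $y_{k-1}/s_k\le Cs_k^{1/4}$. These times are summable, so $y$ reaches zero in finite time. The same holds with both signs reversed.

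If $\dot y$ were nonzero at all large times, $y$ would tend monotonically to zero without reaching it. We have just excluded this. So the group is at rest at arbitrarily late times. If $y=0$ at such a time, then $E=0$ and we are done. Otherwise, after reversing signs if necessary, the group is at rest with $y\in(y_{k+1},y_k]$ for an arbitrarily large $k$. Then $w$ becomes positive, and $y$ decreases to zero in finite time.

*Step 5: it arrives with zero speed.* We claim that during this last motion, for every $j\ge k$,

$$w\le s_j\qquad\text{whenever }0<y\le y_{j+1}.\tag{24}$$

For $j=k$, this holds because $w$ starts from zero and cannot rise to $s_k$ while $y<y_k$.

Assume (24) for some $j$. Once $y\le y_{j+1}$, we have $h(y)\le s_{j+1}^{5/4}$, and so

$$\dot w<-\chi(w)\qquad\text{whenever }s_{j+1}<w\le s_j.$$

By (22), $w\le s_{j+1}$ after a further time of at most $C_0s_j^{1/2}$, and this bound then persists. The distance covered in that time is at most $C_0s_j^{3/2}$. By (23), this is less than $y_{j+1}-y_{j+2}$ if $k$ is large. This proves (24) for $j+1$.

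Hence $w\to0$ as $y\to0$. The energy $E$ vanishes at the arrival time and remains zero afterwards. ∎
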